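# An exact Jacobian condition for fast convergence of modified Newton-type methods for the NCP, with arbitrarily slow monotone examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the local convergence theory of the modified Newton-type methods of Xie and Deng can be extended using first-order information at a solution. We introduce a condition (R) on the Jacobian and the active sets, strictly weaker than strong regularity. Under (R), both of their algorithms converge locally superlinearly. If (R) fails at a positive semidefinite Jacobian, then some strictly monotone $C^1$ problem with the same first-order data makes the worst-case residual, over starting points arbitrarily near the solution, decay more slowly than any prescribed rate. When $F$ vanishes at the solution, a single convergent run is this slow. If (R) fails at a $P_0$ Jacobian, the one-step superlinear estimate fails for some $C^1$ $P_0$-function with the same data. The results hold for all values of the parameters, and also for the unperturbed damped Newton method.

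**Keywords:** nonlinear complementarity problem; NCP-function; generalized Newton method; superlinear convergence; lower bound

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem NCP($F$) asks for a point with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0 .$$
For a fixed $\lambda\in(0,4)$, the NCP-function of Kanzow and Kleinmichel [2] is
$$\phi(s,t)=\sqrt{(s-t)^2+\lambda st}-s-t .$$
The solutions of NCP($F$) are the zeros of $\Phi(x)=(\phi(x_i,F_i(x)))_{i=1}^n$. The merit function $\theta=\frac12\|\Phi\|^2$ is continuously differentiable.

Following Yamashita and Fukushima [3], Xie and Deng [1] enclose the B-subdifferential $\partial_B\Phi$ between two sets $\hat{\mathcal H}\subseteq\tilde{\mathcal H}$ built from $F'$. Their Algorithm 1 uses perturbed matrices from $\tilde{\mathcal H}$, and their Algorithm 2 uses perturbed matrices from $\hat{\mathcal H}$. They ask how to specify $\partial_B\Phi$ exactly, and they leave the rate of Algorithm 1 open. Their Theorem 12 asserts superlinear convergence of Algorithm 2 without listing a regularity hypothesis, although its proof takes boundedness of the inverse matrices from [3].

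The usual sufficient condition for fast convergence is BD-regularity, that is, nonsingularity of every element of $\partial_B\Phi(x^*)$ [4, 5]. It follows from strong regularity [2], and Izmailov and Kurennoy [6] compare it with the other standard conditions. Linear convergence near certain singular solutions is analysed in [7, 8]. For the minimum function, a lower bound of $n$ iterations appears in [9], and the B-subdifferential of affine problems is described in [10]. We know of no earlier converse that applies to every Jacobian violating a sufficient condition.

In this paper we prove such a converse. We first find the best enclosure of $\partial_B\Phi(x^*)$ that $F(x^*)$ and $F'(x^*)$ allow (Theorem 2). Condition (R) says that the outer set contains no singular matrix. We then show the following.

- Under (R), both algorithms converge locally superlinearly (Theorem 4).
- For every positive semidefinite Jacobian violating (R), there is no worst-case local rate at all over strictly monotone $C^1$ problems (Theorem 11).
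- For every $P_0$ Jacobian violating (R), the one-step superlinear estimate fails for some $C^1$ $P_0$-function (Theorem 12).

Arbitrary slowness can occur even when the solution is unique, a Lipschitz error bound holds, and the linearized problem is BD-regular (Example 2).

Theorem 4 is an adaptation of the standard argument of [4]; the main contribution is the lower bounds. Building a function around prescribed iterates is a familiar technique in optimization [11, 12]. Here it must be done while keeping the limiting Jacobian, monotonicity and every decision of the line search under control.

## 2 Preliminaries

Norms are Euclidean, and $D_a$ is the diagonal matrix with diagonal $a$. Positive (semi)definite matrices need not be symmetric. Put $\kappa=2-\lambda/2>0$.

The square root in $\phi$ is an inner-product norm on $\mathbb R^2$. Hence $\phi$ is convex, positively homogeneous and smooth away from $0$, with $\phi(u)=\nabla\phi(u)^Tu$. The gradient maps the rays of $\mathbb R^2$ bijectively onto an ellipse $E\subset(-\infty,0]^2\setminus\{0\}$. Its first component vanishes exactly on the positive first axis, where $\nabla\phi=(0,-\kappa)$. Its second component vanishes exactly on the positive second axis, where $\nabla\phi=(-\kappa,0)$. In particular, every nonzero nonpositive pair is a positive multiple of a point of $E$.

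For $a,b\le0$ with all $(a_i,b_i)\ne0$, we have
$$\det(D_a+D_bM)=(-1)^n\sum_{S\subseteq\{1,\dots,n\}}\det M_{SS}\prod_{i\in S}|b_i|\prod_{i\notin S}|a_i| .\tag{1}$$
Thus $D_a+D_bM$ is nonsingular if $M$ is a $P$-matrix, and in particular if $M$ is positive definite. If $M$ is a $P_0$-matrix, singularity depends only on which entries of $a,b$ vanish, and it is impossible when $a<0$.

Fix *data* $(x^*,f^*,M)$ with $x^*,f^*\ge0$ and $x^{*T}f^*=0$. We say that $F$ *has these data* if $F(x^*)=f^*$ and $F'(x^*)=M$. Let
$$\mathcal A=\{i:x_i^*>0\},\qquad \mathcal B=\{i:x_i^*=f_i^*=0\},\qquad \mathcal C=\{i:f_i^*>0\},$$
and let $\mathcal B(z)=\{i\in\mathcal B:z_i=(Mz)_i=0\}$ for $z\in\mathbb R^n$.

**Definition 1** A triple $(z,a,b)$ is *admissible* if $z\neq0$ and
$$(a_i,b_i)=\begin{cases}(0,-\kappa),&i\in\mathcal A,\\ (-\kappa,0),&i\in\mathcal C,\\ \nabla\phi(z_i,(Mz)_i),&i\in\mathcal B\setminus\mathcal B(z),\\ \text{any point of }E,&i\in\mathcal B(z).\end{cases}$$
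The set of the corresponding matrices $D_a+D_bM$ is denoted by $\check{\mathcal H}$. The triple is *singular* if its matrix is singular.

The set $\hat{\mathcal H}$ of [1] is obtained by requiring $z_i\ne0$ for all $i\in\mathcal B$. The next theorem gives the best possible form of [1, Theorem 6] at a solution.

**Theorem 2**

(a) *Every $C^1$ map with the given data satisfies $\operatorname{cl}\hat{\mathcal H}\subseteq\partial_B\Phi(x^*)\subseteq\check{\mathcal H}$.*

(b) *The left inclusion is an equality for the affine map. The right inclusion is an equality for some $C^\infty$ map with the same Taylor series at $x^*$ as the affine map.*

(c) *The two bounds coincide if and only if, for each $z\ne0$, the $2|\mathcal B(z)|$ vectors $e_i,M^Te_i$ $(i\in\mathcal B(z))$ are linearly independent.*

*Proof* The map $\Phi$ is differentiable at $y$ exactly when no pair $(y_i,F_i(y))$ vanishes, because $\phi(u)+\phi(-u)>0$ for $u\neq0$.

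(a) The left inclusion follows from [1, Theorem 6] and closedness of $\partial_B\Phi(x^*)$. For the right one, let $y^k\to x^*$ be differentiability points different from $x^*$. Pass to a subsequence along which $(y^k-x^*)/\|y^k-x^*\|\to z$ and the gradients of $\phi$ converge. By homogeneity, the limits form an admissible triple.

(b) If $\mathcal B(z)=\emptyset$, a small change of $z$ shows that its matrix lies in $\operatorname{cl}\hat{\mathcal H}$. For affine $F$, the rows of this matrix indexed by $\mathcal B$ are those of $\Phi'(x^*+z)$. This gives the first assertion.

Now choose admissible triples $(z^k,a^k,b^k)$, with $\|z^k\|=1$, whose matrices accumulate at every element of $\check{\mathcal H}$. Obtain $(p^k,f^k)$ from $(z^k,Mz^k)$ by replacing each pair indexed by $\mathcal B(z^k)$ with a vector of length $\eta4^{-k^2}$ at which $\nabla\phi=(a_i^k,b_i^k)$. Let $\chi$ be smooth, equal to $1$ near $0$, and supported in the ball of radius $1/4$. Set
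$$F(x)=f^*+M(x-x^*)+\sum_{k\geq1}4^{-k}\chi\big(4^k(x-x^*)-p^k\big)(f^k-Mp^k).$$
For small $\eta>0$ the supports are disjoint, and all derivatives of the sum tend to zero at $x^*$. Moreover, $\Phi'(x^*+4^{-k}p^k)-(D_{a^k}+D_{b^k}M)\to0$.

(c) Under independence, we can choose $h$ so that the pairs $(h_i,(Mh)_i)$, $i\in\mathcal B(z)$, have any prescribed directions. The matrices belonging to $z+\eta h$, $\eta\downarrow0$, then approach any given matrix belonging to $z$.

Otherwise there are a nonempty $I\subseteq\mathcal B(z)$ and nonzero $u_i\in\mathbb R^2$ with $\sum_{i\in I}u_i^T(h_i,(Mh)_i)=0$ for all $h$. If $M^Te_i$ is a multiple of $e_i$ for some $i\in I$, then row $i$ takes at most two values in $\operatorname{cl}\hat{\mathcal H}$ and infinitely many in $\check{\mathcal H}$. If not, row $i$ determines $(a_i,b_i)$ for each $i\in I$. A matrix with $(a_i,b_i)=\nabla\phi(u_i)$ on $I$ is then outside $\operatorname{cl}\hat{\mathcal H}$, since any $h$ producing a nearby matrix would make every term of the sum positive. □

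**Definition 3** The data satisfy *condition (R)* if every matrix in $\check{\mathcal H}$ is nonsingular.

**Remark** By Theorem 2, (R) means that every $C^1$ map with the given data is BD-regular at $x^*$. It therefore follows from strong regularity. For a $P_0$-matrix $M$, formula (1) shows that (R) fails exactly when there are disjoint sets $P\supseteq\mathcal A$, $Q\supseteq\mathcal C$ and a vector $z\neq0$ such that

- $\det M_{SS}=0$ whenever $P\subseteq S$ and $S\cap Q=\emptyset$;
- $z_i\ge0=(Mz)_i$ on $P\cap\mathcal B$, and $z_i=0\le(Mz)_i$ on $Q\cap\mathcal B$.

This criterion does not involve $\lambda$.

## 3 Algorithm and fast convergence

We treat both algorithms of [1] at once. Fix $\beta\in(0,1)$, $\rho\in(0,\frac12)$, a compact set $K$ with $E\subseteq K\subset(-\infty,0]^2\setminus\{0\}$, and a nondecreasing function $\omega\ge0$ with $\omega(t)\to0$ as $t\downarrow0$.

**Algorithm** (one iteration $x\mapsto x^+$)

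Step 1. If $\theta(x)=0$, stop.

Step 2. Put $(a_i,b_i)=\nabla\phi(x_i,F_i(x))$ if $(x_i,F_i(x))\ne0$. Otherwise choose $(a_i,b_i)\in K$.

Step 3. Choose $\bar a,\bar b\le0$ with $\|(\bar a,\bar b)\|\le\omega(\theta(x))$, and solve
$$(D_{a+\bar a}+D_{b+\bar b}F'(x))d=-\Phi(x).$$

Step 4. Let $t$ be the first of $1,\beta,\beta^2,\dots$ with $\theta(x+td)-\theta(x)\le\rho t\nabla\theta(x)^Td$. Set $x^+=x+td$.

Algorithms 1 and 2 of [1] are instances, with $\omega$ a multiple of their function $\sigma$. The disc that defines $\tilde{\mathcal H}$ in [1] also contains pairs with a positive entry. The analysis there treats all pairs as nonpositive, so we take $K$ to be the nonpositive part of that disc. The choice $\bar a=\bar b=0$ gives the ordinary damped semismooth Newton method.

Write $H=D_a+D_bF'(x)$. For every choice in Step 2, we have $\nabla\theta(x)=H^T\Phi(x)$.

**Theorem 4** *Let $F$ be $C^1$ with data satisfying (R). For all $x\ne x^*$ near $x^*$, the iteration is well defined, the unit step is accepted, and*
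$$\|x^+-x^*\|=o(\|x-x^*\|)\qquad(x\to x^*),\tag{2}$$
*uniformly over the choices in Steps 2 and 3. In particular, both algorithms of [1] converge locally superlinearly.*

*Proof* We first show that $H^{-1}$ exists and is bounded on a punctured neighbourhood of $x^*$. If not, there are points $x^k\to x^*$, with directions converging to some $z$, whose matrices converge to a singular $D_a+D_bM$. Outside $\mathcal B(z)$, the pairs $(a_i,b_i)$ are those of Definition 1. On $\mathcal B(z)$ they lie in $K$, so they are positive multiples of points of $E$. Scaling these rows gives a singular element of $\check{\mathcal H}$, a contradiction.

For $i\in\mathcal B$, homogeneity gives $\Phi_i(x)=a_ix_i+b_iF_i(x)$. The other components of $\Phi$ are $C^1$ near $x^*$. Hence
$$\Phi(x)=H(x-x^*)+o(\|x-x^*\|).$$
The matrix in Step 3 is $H+o(1)$, so $x+d-x^*=o(\|x-x^*\|)$. Also, $\theta(x)$ is comparable to $\|x-x^*\|^2$. Therefore $\theta(x+d)=o(\theta(x))$ and $\nabla\theta(x)^Td=-(2+o(1))\theta(x)$. Since $2\rho<1$, the unit step is accepted. □

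## 4 Lower bounds

From now on, we fix a rule for Step 3 under which $(\bar a,\bar b)$ is a function of $(x,F(x))$ whenever no pair $(x_i,F_i(x))$ vanishes. No continuity is required. This includes the zero rule, and the rule of [1] for every $\sigma$ and every fixed choice of its weights $\tau$. No pair vanishes at any iterate constructed below, so Step 2 involves no choice. The functions we construct may depend on the rule and on $\lambda,\beta,\rho$.

We begin by rescaling the iteration. For $r>0$, put
$$\Psi_i^r(p,f)=r^{-1}\phi(x_i^*+rp_i,\,f_i^*+rf_i).$$
Its limit $\Psi_i=\Psi_i^0$ equals $-\kappa f_i$ on $\mathcal A$, $\phi(p_i,f_i)$ on $\mathcal B$, and $-\kappa p_i$ on $\mathcal C$. Call $(p,f)$ *smooth* if $(p_i,f_i)\ne0$ for all $i\in\mathcal B$. The map $\Psi^r$ is jointly continuous in $(r,p,f)$. It is jointly smooth near $r=0$ and any smooth $(p,f)$. The *coefficients* $(a_i,b_i)$ at $(p,f)$ are the partial derivatives of $\Psi^r_i$ with respect to $p_i$ and $f_i$. For a matrix $A$, let
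$$\vartheta_A^r(p)=\tfrac12\|\Psi^r(p,Ap)\|^2,\qquad \vartheta_A=\vartheta_A^0 .$$

Suppose that $F$ agrees with $f^*+A(\cdot-x^*)$ at $x=x^*+rp$ and at the trial points, while $F'(x)=J$. Then the search direction is $rd$, where
$$(D_{a+\bar a}+D_{b+\bar b}J)d=-\Psi^r(p,Ap).\tag{3}$$
A step $t$ passes the line search exactly when
$$h(t):=\vartheta^r_A(p+td)-\vartheta^r_A(p)-\rho t\,\Psi^r(p,Ap)^T(D_a+D_bJ)d\le0 .\tag{4}$$
We call this the *model iteration* $(A,J,p,r)$. The perturbation $(\bar a,\bar b)$ does not depend on $J$, and it tends to zero with $r$, uniformly for bounded $p$. For $r=0$ we take it to be zero. By homogeneity, (3) then reads
$$a_i(p_i+d_i)+b_i(f_i+w_i)=0\quad\text{for all }i,\qquad f=Ap,\quad w=Jd.\tag{5}$$

The next two lemmas let us realize prescribed values and Jacobians.

**Lemma 5** *Let $M$ be positive semidefinite. Suppose that $X_k\to X\in\mathbb R^{n\times m}$, $\operatorname{rank}X=m$, $Y_k\to MX$, and each $X_k^TY_k$ is positive definite. Then there are positive definite matrices $A_k\to M$ with $A_kX_k=Y_k$ for all large $k$.*

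*Proof* Complete $X$ to an invertible $T=[X,X']$, and put $T_k=[X_k,X']$ and $B=T^TMT$. Let $\operatorname{sym}$ denote the symmetric part. Write $\operatorname{sym}B=W^TW$ with $W=[W_1,W_2]$ square. By polar decomposition, $W_1=U(\operatorname{sym}X^TMX)^{1/2}$ with $U^TU=I_m$.

The matrices $W_{1k}=U(\operatorname{sym}X_k^TY_k)^{1/2}$ have rank $m$ and tend to $W_1$. Choose $W_{2k}\to W_2$ so that $W_k=[W_{1k},W_{2k}]$ is invertible. The leading block of $W_k^TW_k$ is $\operatorname{sym}X_k^TY_k$. Hence there are skew-symmetric matrices $Z_k\to B-\operatorname{sym}B$ such that the first $m$ columns of $B_k=W_k^TW_k+Z_k$ equal $T_k^TY_k$. Take $A_k=T_k^{-T}B_kT_k^{-1}$. □

**Lemma 6** *Let $\mathcal O$ be an open connected set of matrices, and let $A,J\in\mathcal O$. There is $\Lambda\ge2$ such that, for every $r>0$, some $C^\infty$ map $g$ satisfies $g'\in\mathcal O$ everywhere, $g(y)=Ay$ for $\|y\|\ge r$, and $g(y)=Jy$ for $\|y\|\le r/\Lambda$.*

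*Proof* Take a smooth path $B:\mathbb R\to\mathcal O$ equal to $A$ on $(-\infty,0]$ and to $J$ on $[1,\infty)$. Put $g(y)=B\big(\log(r/\|y\|)/\log\Lambda\big)y$ and $g(0)=0$. Then $g'$ is within $O(1/\log\Lambda)$ of the compact image of $B$. □

To force short steps, we look for a direction along which the merit function touches the Armijo line from above.

**Definition 7** A *trap* is a triple $(A,J,p)$, with $A,J$ positive definite, $p\ne0$ and $(p,Ap)$ smooth, such that the solution $d$ of (5) satisfies
$$\vartheta_A(p+td)\ge(1-2\rho t+ct^2)\,\vartheta_A(p)\qquad(|t|\le1)\tag{6}$$
for some $c>0$.

Note that $\vartheta_A(p)>0$, since $\Psi(p,Ap)=(D_a+D_bA)p\ne0$.

**Lemma 8** *Let $M$ be positive semidefinite, and let $(z,a,b)$ be a singular admissible triple. Then there are traps with $A$ and $J$ arbitrarily close to $M$. If $z_{\mathcal C}=0$, they can be chosen with $p_{\mathcal C}=0$.*

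*Proof* Let $v\ne0$ satisfy $a_iv_i+b_i(Mv)_i=0$ for all $i$. Then $v_i(Mv)_i\le0$ for all $i$, and semidefiniteness gives
$$v_i(Mv)_i=0,\qquad M^Tv=-Mv,\qquad a_iv_i=b_i(Mv)_i=0 .$$
If $i\in\mathcal B(z)$ and $a_ib_i\ne0$, then $v_i=(Mv)_i=0$, and we replace $(a_i,b_i)$ by $(-\kappa,0)$.

Put $P=\{i:a_i=0\}$ and $Q=\{i:b_i=0\}$, and let $R$ be the set of remaining indices. Then $\mathcal A\subseteq P$, $\mathcal C\subseteq Q$ and $\mathcal B(z)\subseteq P\cup Q$. The vector $v$ is supported in $P$, and $Mv$ is supported in $Q$. Moreover, $z_i\ge0=(Mz)_i$ on $P\cap\mathcal B$, and $z_i=0\le(Mz)_i$ on $Q\cap\mathcal B$. Define
$$\Delta=\sum_{i\notin P}z_i^2+\sum_{i\notin Q}(Mz)_i^2 .$$
We construct $p,f,d,w$ satisfying (5), depending on a parameter $\eta\downarrow0$. The coefficients at $(p,f)$ are denoted by $a',b'$.

*Case 1: $\Delta=0$.* Here $z$ is supported in $P$ and $Mz$ in $Q$. Put
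$$p=z,\qquad f=Mz+\eta z+\eta\sum_{i\in\mathcal B(z)}e_i,\qquad d=-\rho z .$$
The pair $(p,f)$ is smooth, and $p^Tf=\eta\|z\|^2>0$.

If $z_i\ne0$, then $f_i=\eta z_i$ and $(a_i',b_i')\to(0,-\kappa)$. For these indices set $w_i=-f_i-(1-\rho)z_ia_i'/b_i'$. If $z_i=0$, then $b_i'f_i=0$, and we set $w_i=-\rho f_i$. Now (5) holds, $w\to Md$ and $d^Tw>0$.

Lemma 5 gives $A,J\to M$ with $Ap=f$ and $Jd=w$. Finally, $\vartheta_A(p+td)=(1-\rho t)^2\vartheta_A(p)$, which gives (6).

*Preparation for $\Delta>0$.* The expression defining $\Delta$ vanishes at $v$, so $z$ and $v$ are linearly independent. Start from $(p,f)=(z,Mz)$. Add $\eta(Mz)_i$ to $p_i$ for $i\notin Q$, and add $\eta z_i$ to $f_i$ for $i\notin P$. Then reset $p_i=\eta$ on $P\cap\mathcal B(z)$ and $f_i=\eta$ on $Q\cap\mathcal B(z)$.

For small $\eta$ the pair is smooth, $a'$ vanishes exactly on $P$, and $b'$ vanishes exactly on $Q$. Since $p_Q=z_Q$ and $f_P=(Mz)_P$, we have
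$$p^Tf=z^TMz+\eta\Delta+O(\eta^2)>0,\qquad v^Tf+p^TMv=0 .\tag{7}$$
The symmetric part of $[p,v]^T[f,\,Mv+\eta^2v]$ has diagonal entries $p^Tf$ and $\eta^2\|v\|^2$, and off-diagonal entry $\eta^2p^Tv/2$. It is positive definite for small $\eta$. Lemma 5 therefore gives $A\to M$ with
$$Ap=f,\qquad Av=Mv+\eta^2v .\tag{8}$$

*Case 2: $\Delta>0$ and $z_{\mathcal C}=0$.* Now $p_Q=0$, so (7) gives $v^Tf=p^TMv=0$. Put $L=1/\eta$ and
$$d=-\rho p+Lv,\qquad w=w^0+LMv,$$
where $w_i^0=-f_i-(1-\rho)p_ia_i'/b_i'$ for $i\notin Q$, and $w^0_Q=0$. Then (5) holds and $w^0$ stays bounded. Also $v^Tw^0=-v^Tf=0$, so
$$d^Tw=-\rho p^Tw^0\ge\rho p^Tf>0 .$$
Since $(d,w)/L\to(v,Mv)$, Lemma 5 supplies $J\to M$ with $Jd=w$.

Consider $\Psi$ along the line
$$(p+td,A(p+td))=(1-\rho t)(p,f)+tL(v,Mv+\eta^2v).$$
The components in $R$ are multiplied by $1-\rho t$. The components in $\mathcal A$ form the vector $-\kappa\big((1-\rho t)f_{\mathcal A}+tL\eta^2v_{\mathcal A}\big)$, and $f_{\mathcal A}^Tv_{\mathcal A}=f^Tv=0$. All other components vanish at $t=0$. Hence $\vartheta_A(p+td)\ge(1-\rho t)^2\vartheta_A(p)$, which gives (6).

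*Case 3: $z_{\mathcal C}\ne0$.* Here $\Delta>0$. Choose $l$ with $v_l\neq0$, and replace $f$ by $f-\delta e_l$. The number $\delta\in(0,\eta]$ will be chosen small after $\eta$ is fixed. In particular, the $2\times2$ matrix above stays positive definite, and we take $A$ as in (8) for the new $f$.

For fixed $\eta$, we have $a_l'=O(\delta^2)$ and $b_l'=-\kappa+O(\delta)$, and
$$\Gamma:=\nabla\vartheta_A(p)^Tv=\sum_{i\in P}\Psi_i(p,f)(a_i'+\eta^2b_i')v_i=\eta^2\kappa^2(v^TMz-\delta v_l)+O(\delta^2).$$
Thus $\Gamma\ne0$ for small $\delta>0$, and $L:=2(1-\rho)\vartheta_A(p)/\Gamma$ is $O(1/\delta)$. We may therefore choose $\delta$ so that
$$|La_l'|\le\eta,\qquad |b_l'|\ge\kappa/2,\qquad \Gamma=O(\eta^2)\ \text{ as }\eta\downarrow0 .$$
Since $\vartheta_A(p)\ge\frac12\kappa^2\|z_{\mathcal C}\|^2$, it follows that $|L|\to\infty$ as $\eta\downarrow0$.

Extend $z_{\mathcal C}$ by zeros, and put
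$$d=-p+Lv,\qquad w=-f+LMv-L\frac{a_l'}{b_l'}v_le_l-\sqrt\eta\,|L|\,z_{\mathcal C}.$$
Equation (5) holds because $b'_Q=0$. Using $v^Tf+p^TMv=-\delta v_l$, we obtain
$$d^Tw\ge p^Tf+|L|\big(\sqrt\eta\,\|z_{\mathcal C}\|^2-O(\eta)\big)>0 .$$
Again $(d,w)/L\to(v,Mv)$, and Lemma 5 supplies $J$.

The derivative of $\vartheta_A(p+td)$ at $t=0$ is $-2\vartheta_A(p)+L\Gamma=-2\rho\vartheta_A(p)$. For $|t|\le1$, each function $\Psi_i^2$ along this line lies above its tangent at $t=0$:

- for $i\in R$, it is a nonnegative multiple of $(1-t)^2$;
- for $i\in\mathcal A\cup\mathcal C$, the function $\Psi_i$ is affine;
- for $i\in\mathcal B\setminus R$, the function $\Psi_i$ is convex and nonnegative at $0$. So $\Psi_i^2$ dominates the convex function $\max(\Psi_i,0)^2$, which has the same value and derivative at $0$.

The components in $\mathcal C$ make $\vartheta_A$ exceed its tangent by at least $\frac12\kappa^2\|z_{\mathcal C}\|^2t^2$. This proves (6). □

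Near a trap, the step length can be made as small as we wish while the scale $r$ stays fixed.

**Lemma 9** *Let $(A,J,p)$ be a trap, and let $\mathcal O$ be an open set of positive definite matrices containing $J$. There are an open ball $U\ni p$ and constants $\bar r>0$, $C\geq1$ with the following property. For all $p'\in U$, $r\in(0,\bar r]$ and $\tau>0$, there is $J'\in\mathcal O$ such that the model iteration $(A,J',p',r)$ strictly decreases the merit function and has step length in $(0,\tau]$. Moreover,*
$$\vartheta_A^r(p')\ge C^{-1},\qquad \|d\|\le C,\qquad C^{-1}\le\|p'+td\|\le C\quad(0\le t\le1).$$

*Proof* At the trap itself, with $r=0$, inequality (6) gives $h(t)\ge ct^2\vartheta_A(p)$ for $|t|\le1$. Hence $h'(0)=0$ and $h''(0)>0$.

Write $H_J=D_a+D_bJ$ and $H_A=D_a+D_bA$, and put $y=H_J^{-T}\nabla\vartheta_A(p)$. We claim that $D_by\ne0$. Otherwise
$$H_A^Ty=H_J^Ty=\nabla\vartheta_A(p)=H_A^T\Psi,$$
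so $y=\Psi$. This gives $\nabla\vartheta_A(p)^Td=\Psi^TH_Jd=-2\vartheta_A(p)$, contradicting $h'(0)=0$.

Let $J_s=J-sD_byd^T$, and let $h_s$ be the corresponding function (4). At $r=0$, the last term of (4) does not depend on $s$. Differentiating (3) gives
$$\frac{\partial}{\partial s}h_s'(0)\Big|_{s=0}=\|D_by\|^2\|d\|^2>0 .$$

Regard $(p',r,\bar a,\bar b)$ as independent parameters near $(p,0,0,0)$. By continuity there are $t_1,s_1>0$ and a neighbourhood of these parameters on which, for $|s|\le s_1$,
$$J_s\in\mathcal O,\qquad h_s''>0\text{ on }[0,t_1],\qquad h_s>0\text{ on }[t_1,1],\qquad h'_{-s_1}(0)<0<h'_{s_1}(0).$$
We may also assume that $(\Psi^r)^T(D_a+D_bJ_s)d<0$ and that the stated bounds hold. For the lower bound on $\|p'+td\|$, note that (6) and $2\rho<1$ keep the segment $[p,p+d]$ away from $0$. Choose $U$ and $\bar r$ so that the actual parameters lie in this neighbourhood.

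Given $p'$, $r$ and $\tau$, choose $t^*\in(0,\min\{\tau,t_1\})$ with $h_{-s_1}(t^*)<0<h_{s_1}(t^*)$. Then $h_s(t^*)=0$ for some $s$. By strict convexity on $[0,t_1]$ and positivity on $[t_1,1]$, we have $h_s\le0$ on $[0,t^*]$ and $h_s>0$ on $(t^*,1]$. With $J'=J_s$, the line search returns the largest power of $\beta$ not exceeding $t^*$. □

The following lemma will join successive stalls into one run.

**Lemma 10** *Let $\mathcal O$ be an open set of positive definite matrices containing $A$. Let $U$ be a ball on whose closure $p\neq0$ and $p_i\ne0$ for all $i\in\mathcal B$. Let $U'$ be an open ball whose centre $p''$ satisfies $p''_{\mathcal C}=0$. For each sufficiently small $\gamma>0$, there is $\bar r>0$ with the following property.*

*For all $p\in U$ and $r\in(0,\bar r]$, some $J'\in\mathcal O$ makes the solution of (3) satisfy $p+d\in\gamma U'$. The unit step is accepted for every $(\|M\|+1)$-Lipschitz map $F$ with $F(x^*)=f^*$, $F(x^*+rp)=f^*+rAp$ and $F'(x^*+rp)=J'$.*

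*Proof* For small $r$, the coefficients $b_i$ $(i\notin\mathcal C)$ and $a_i$ $(i\in\mathcal C)$ are bounded away from zero on $U$. Prescribe $d_i=\gamma p_i''-p_i$ for $i\notin\mathcal C$, and $w_i=-(Ap)_i$ for $i\in\mathcal C$. Solve each equation
$$(a_i+\bar a_i)d_i+(b_i+\bar b_i)w_i=-\Psi_i^r(p,Ap)$$
for its remaining unknown.

As $r\to0$, equation (5) shows that $p+d\to\gamma p''$ and $w-Ad=O(\gamma)+o(1)$, uniformly on $U$. Thus $J'=A+(w-Ad)d^T/\|d\|^2$ lies in $\mathcal O$ and satisfies $J'd=w$.

At $x=x^*+rp$, the value $\theta(x)$ is comparable to $r^2$. Also $\theta(x+rd)=O(\gamma^2r^2)$ and $\nabla\theta(x)^T(rd)=-(2+o(1))\theta(x)$. Since $2\rho<1$, the unit step is accepted for small $\gamma$. □

We can now prove the main result.

**Theorem 11** *Let $M$ be positive semidefinite, and suppose that (R) fails. Let $\epsilon_k\to0$ be any positive sequence. There is a strictly monotone $C^1$ map $F$ with the given data, smooth away from $x^*$ and having $x^*$ as its only solution, for which the following hold.*

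(i) *For every neighbourhood $V$ of $x^*$ and all sufficiently large $k$, some starting point $x^0\in V$ gives $\theta(x^k)\ge\epsilon_k$.*

(ii) *Suppose that some singular admissible triple has $z_{\mathcal C}=0$, as is always the case when $f^*=0$. Then $F$ can be chosen so that a single run converges to $x^*$ and satisfies $\theta(x^k)\ge\epsilon_k$ for all sufficiently large $k$.*

*Proof* Let $\mathcal O_j$ be the open convex set of positive definite matrices at distance less than $1/j$ from $M$. By Lemma 8, choose a trap $(A_j,J_j,p_j)$ with $A_j,J_j\in\mathcal O_j$. Let $U_j,\bar r_j,C_j$ be given by Lemma 9.

For (ii), take $(p_j)_{\mathcal C}=0$. Replace $U_j$ by a smaller ball whose centre has zero $\mathcal C$-components and on whose closure all $\mathcal B$-components are nonzero.

*The scales.* We use stages $l=1,2,\dots$, each with an index $j=j(l)$, a scale $r_l\le\bar r_j$, and a shell
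$$S_l=\{x:\ r_l/(2C_j)\le\|x-x^*\|\le2C_jr_l\}.$$
Choose $\gamma_j\in(0,\frac12)$ so small that multiplying the scale by $\gamma_j$ leaves room between consecutive shells for Lemma 6. This is to hold in $\mathcal O_j$, both from $A_j$ to $A_j$ and from $A_j$ to $A_{j+1}$. For (ii), require also that Lemma 10 apply to $(A_j,U_j,\gamma_j)$ with both targets $U_j$ and $U_{j+1}$, and decrease $\bar r_j$ accordingly. The choice of $\gamma_j$ does not depend on the numbers $\bar r_j$.

Start with $j(1)=1$ and $r_1=\bar r_1$, and put $r_{l+1}=\gamma_{j(l)}r_l$. Set $j(l+1)=j(l)+1$ if $r_{l+1}\le\bar r_{j(l)+1}$, and $j(l+1)=j(l)$ otherwise. Then $j(l)\to\infty$, and the shells shrink to $x^*$.

By Lemma 6 there is a continuous map $F_0$, smooth away from $x^*$, such that
$$F_0(x)=f^*+A_{j(l)}(x-x^*)\qquad\text{on }S_l .$$
Its Jacobian lies in $\mathcal O_{j(l)}$ on $S_l$ and in the gap just inside $S_l$. Outside $S_1$ we continue it affinely.

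*The iterates.* Put $m_l=r_l^2/C_{j(l)}$. Choose increasing integers $N_l$ such that $\epsilon_k\le m_{l+1}$ for all $k\ge N_l$.

In stage $l$, begin at a point of the open ball $x^*+r_lU_{j(l)}$ and apply Lemma 9 $N_l$ times. Take $\tau$ small enough that all iterates stay in this ball. They are distinct, their merit values are at least $m_l$, and all trial points lie in the interior of $S_l$. For (ii), add one step from Lemma 10, and use its endpoint as the first point of stage $l+1$.

*The function.* Each shell contains finitely many iterates and finitely many trial points examined by the line search. Around each iterate $x$ at which a matrix $J'$ was prescribed, choose a small closed ball inside the shell. Make these balls disjoint, with no other iterate or examined trial point in them. On such a ball, replace $F_0$ by $F_0(x)+g(\cdot-x)$, where Lemma 6 provides $g$ with outer matrix $A_{j(l)}$, inner matrix $J'$, and $g'\in\mathcal O_{j(l)}$. Call the result $F$.

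This changes no value used by the algorithm and installs every prescribed Jacobian. Hence the algorithm applied to $F$ produces exactly the iterates constructed above.

The map $F$ is continuous, is smooth away from $x^*$, and satisfies $F'(x)\to M$ as $x\to x^*$. So it is $C^1$ and has the given data. Its Jacobian lies in $\mathcal O_1$ away from $x^*$. Therefore $F$ is $(\|M\|+1)$-Lipschitz and strictly monotone, and $x^*$ is its only solution.

For (i), take $l$ with $N_{l-1}\le k\le N_l$ and start at the first point of stage $l$. This point lies in $V$ when $k$ is large, and $\theta(x^k)\ge m_l\ge\epsilon_k$. For (ii), an iterate $x^k$ in stage $l\ge2$ has $k\ge N_{l-1}$, so the same inequalities hold. □

Since $\theta(x)=O(\|x-x^*\|^2)$, the distance to the solution can be made arbitrarily slow to decrease in the same sense.

We finish with the $P_0$ setting of [1].

**Theorem 12** *Let $M$ be a $P_0$-matrix, and suppose that (R) fails. There are a $C^1$ $P_0$-function $F$ with the given data and points $y^j\to x^*$, $y^j\ne x^*$, such that*
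$$\|(y^j)^+-x^*\|\ge\tfrac{1-\beta}{3}\|y^j-x^*\| .$$
*Consequently, for a $P_0$-matrix $M$, estimate (2) holds for all $C^1$ $P_0$-functions with the given data if and only if (R) holds.*

*Proof* Among the $P$-matrices at distance less than $1/j$ from $M$, let $\mathcal O_j$ be the connected component containing $M+sI$ for $0<s<1/j$. These open sets are nested. Each contains every $P$-matrix $A$ sufficiently close to $M$, as the path $A+sI$, $0\le s\le1/(2j)$, shows.

Fix $j$. Call a smooth pair $(p,f)$ *realizable* if $p\ne0$ and $f=Ap$ for some $A\in\mathcal O_j$. Rank-one corrections give two facts. Realizable pairs form an open set. Also, if $A^0\in\mathcal O_j$ and $z\neq0$, then $(z,A^0z)$ becomes realizable when its vanishing pairs in $\mathcal B$ are replaced by sufficiently short vectors of any prescribed directions.

*A perturbation that leaves the range.* We claim that there are a singular matrix $D_a+D_bM$, a left null vector $y$, an index $l$ with $a_l=0\ne y_l$, a number $\zeta\ne0$, and realizable pairs
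$$(p^\delta,f^\delta)=(p^0,f^0+\zeta\delta e_l)+O(\delta^2)\qquad(\delta\downarrow0),$$
whose coefficients equal $(a,b)+O(\delta^2)$, except that $b_l^\delta=b_l+O(\delta)$.

Take a singular admissible triple $(z,a,b)$, and let $P_+=\{i:a_i=0\ne z_i\}$. Suppose first that some left null vector is nonzero at an index $l\in P_+$. Use $A^0=M+\delta e_le_l^T+\delta^2I$. Fill the pairs in $\mathcal B(z)$ with vectors of length at most $\delta^2$ having the gradients $(a_i,b_i)$. The claim holds with $(p^0,f^0)=(z,Mz)$ and $\zeta=z_l$. Here $a_l^\delta=O(\delta^2)$, because this coefficient is smooth and attains its maximum value $0$ at the base point.

Suppose instead that all left null vectors vanish on $P_+$. Then arbitrary changes to the rows in $P_+$ preserve singularity. Use $A^0=M+\eta I$ with a small fixed $\eta>0$, and fill the pairs in $\mathcal B(z)$ with the same directions as before. This gives a realizable pair $(p^0,f^0)$ whose coefficients have the zero pattern of $(a,b)$ outside $P_+$. By (1), they again give a singular matrix with $M$. Rename them $(a,b)$.

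A left null vector $y$ of this matrix is nonzero at some $l$ with $a_l=0$. Otherwise we could replace all zero entries of $a$ by $-1$ and keep singularity, contrary to (1). The pairs $(p^0,f^0+\delta e_l)$ now prove the claim.

*An unbounded direction.* Let $d^\delta$ solve (5) at $(p^\delta,f^\delta)$ with $J=M+\delta^2I$. Suppose that $d^\delta$ is bounded along a sequence $\delta\downarrow0$. Multiplying row $l$ by $b_l/b_l^\delta$ gives
$$D_a(p^\delta+d^\delta)+D_b(f^\delta+Md^\delta)=O(\delta^2).$$
Multiplication by $y^T$ yields
$$y^T(D_ap^0+D_bf^0)+\zeta y_lb_l\,\delta=O(\delta^2),$$
which is impossible. Hence there are $A,J\in\mathcal O_j$ and $p\ne0$ for which (5) gives $\|p+d\|>\|p\|$.

*The function.* For $J=A$, equation (5) gives $p+d=0$. Moving $J$ along a path in $\mathcal O_j$, we can therefore arrange $\|p+d\|=\frac{1-\beta}2\|p\|$. Writing $p+td=(1-t)p+t(p+d)$, we obtain
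$$\|p+td\|\ge\tfrac{1-\beta}2\|p\|\qquad\text{for all }t\in[0,\beta]\cup\{1\}.$$
For small $r$, the direction in (3) is arbitrarily close to $d$ and is a descent direction. So the bound with $\frac{1-\beta}3$ holds at $x^*+rp$, whichever step the line search accepts.

Do this for every $j$, at rapidly decreasing scales. Apply Lemma 6 as in the proof of Theorem 11, with one prescribed point in each shell. The resulting $C^1$ map has the given data and a $P_0$ Jacobian everywhere. A differentiable map on $\mathbb R^n$ with this property is a $P_0$-function [13]. The last assertion follows from Theorem 4. □

## 5 Examples

In these examples, $x^*=f^*=0$ and $M_0=\begin{pmatrix}1&1\\1&1\end{pmatrix}$.

**Example 1** Let $M=M_0$. By (1), $D_a+D_bM_0$ is singular only if $a_1=a_2=0$. An admissible triple would then have $z\ge0$ and $z_1+z_2=0$, which forces $z=0$. So (R) holds. The solution is not strongly regular, because $M_0$ is not a $P$-matrix. Theorem 4 thus gives superlinear convergence of Algorithm 1 beyond strong regularity.

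**Example 2** Let $M=\operatorname{diag}(M_0,1)$. The affine problem splits into Example 1 and a scalar problem, so it is BD-regular. Nevertheless (R) fails, with $z=e_3$ and $a_1=a_2=0$.

Theorem 11(ii) gives a strictly monotone $C^1$ problem in three variables, with this linearization, on which a run of either algorithm converges as slowly as we please. The linearized problem has only the zero solution, so the error bound $\|\Phi(x)\|\ge c\|x\|$ holds near $0$. Hence [1, Theorem 12] needs a further hypothesis. Strict monotonicity, an error bound and BD-regularity of the linearization do not suffice, even together.

**Example 3** Failure of (2) also occurs for polynomial data. The map
$$F(x)=(x_1+x_2-x_3^2+x_3^3,\;\;x_1+x_2-x_3^2-x_3^3,\;\;x_3)$$
has a block triangular $P_0$ Jacobian and the linearization of Example 2. Use the rule of [1] with the choice $\sigma(t)=0.1\min\{1,t\}$ from its experiments. For $i=1,2$ below, this rule gives $\bar a_i=\sigma(\theta(x))/b_i$ and $\bar b_i=0$.

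At $x=(s^2/2,s^2/2,s)$, with $s\downarrow0$, we have $F(x)=(s^3,-s^3,s)$ and $d_3=-s+O(s^3)$. After division by $b_i$, the first two equations read
$$\mu_id_i+d_1+d_2+(-2s\pm3s^2)d_3=\mp s^3+O(s^4),\qquad \mu_i=\mu s^2+O(s^3),$$
with the same constant $\mu>0$ for $i=1,2$. Adding and subtracting them gives
$$x+td=s\,(2t/\mu,\,-2t/\mu,\,1-t)+O(s^2)\qquad(0\le t\le1).$$
No step length achieves $\|x^+\|=o(\|x\|)$.

## 6 Concluding remarks

For $P_0$ Jacobians, condition (R) is the weakest first-order hypothesis that guarantees the one-step superlinear estimate, and it is the same for both algorithms of [1]. For monotone $C^1$ problems there is no intermediate guarantee: given first-order data either ensure local superlinear convergence or ensure no worst-case local rate. Changing $\lambda$ or $\sigma$ does not move this boundary.

The slow examples use the full freedom of the $C^1$ class, and we do not claim arbitrary slowness when $F'$ is Lipschitz. We also leave open whether a single slow run always exists when every singular admissible triple has $z_{\mathcal C}\ne0$.
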